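# Laplacian Canonization on Sparse Graphs: Random Side Chains and the Canonizable Fraction of a Random Planar Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian canonization removes the sign and basis ambiguity of spectral embeddings, but some eigenspaces admit no canonical basis. Existing estimates of how often this happens concern dense random matrices, while the method is used on sparse graphs such as molecules. We study the following sparse model. Take any connected graph with exponential degree tails, and attach a uniformly random forest containing a fixed positive fraction of the $n$ vertices. For the adjacency matrix and three standard Laplacians, we prove that with high probability linearly many eigenvalues are simple and have sign canonizable eigenvectors. Moreover, with probability $1-\varepsilon$, all but $\varepsilon n$ of the other eigenvalues belong to a finite set that does not depend on the initial graph or on $n$. For a uniformly random connected labelled planar graph, the fraction of canonizable eigenvectors converges to the mass $\kappa$ of the continuous part of the limiting spectral measure, and $0<\kappa<1$. Sign canonization alone attains this fraction.

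## 1 Introduction

Laplacian eigenvectors are a standard positional encoding for graph neural networks. An eigensolver determines them only up to a sign, or up to a change of basis when an eigenvalue is repeated. One remedy is an invariant architecture [13]. A cheaper one, due to Ma, Wang and Wang [16], is to select a canonical representative before training. They characterize the eigenspaces for which this is possible, and their algorithm MAP-sign handles every canonizable simple eigenvector. They leave open whether a complete algorithm exists for repeated eigenvalues.

The value of this approach depends on how much of the spectrum is canonizable. On three molecular datasets, the failure rates reported in [16] lie between 4% and 10%. The supporting theory [16, Appendix H] concerns dense random matrices, where the failure rate tends to zero. Sparse graphs behave differently, because small symmetric pieces produce eigenvalues of linear multiplicity. For a random planar graph, to our knowledge, it was not known that even a positive fraction of the eigenvalues are distinct.

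Chemists describe a molecule as a scaffold with acyclic side chains [1]. We let an adversary choose the scaffold, subject to a condition on its degrees, and make only the side chains random. Table 1 compares this setting with earlier ones, and Appendix A discusses related work.

**Table 1.** Spectral results relevant to canonization.

| Work | Model | Conclusion |
|---|---|---|
| [23, 15, 5] | $G(n,p)$ with large average degree | simple spectrum |
| [16] | dense Wigner-type matrices | discussion of sign canonizability |
| [3] | supercritical $G(n,c/n)$ and percolation on $\mathbb Z^2$ | limiting measure has a continuous part |
| Theorem 1 | any connected scaffold with exponential degree tails, plus a random forest of linear size | linearly many simple, sign canonizable eigenvectors |
| Theorem 2 | uniform connected planar graph | canonizable fraction equals continuous mass, which lies in $(0,1)$ |

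Our contributions are as follows.

- In the scaffold model, we prove that a positive fraction of the spectrum is simple and sign canonizable. No expansion, planarity or volume growth is assumed.
- In the same model, only $o(n)$ simple eigenvectors are uncanonizable. Up to an arbitrarily small fraction of the spectrum, basis ambiguity is confined to finitely many eigenvalues.
- For random planar graphs, we identify the limiting canonizable fraction. A complete basis canonization algorithm would gain only $o(n)$ eigenvectors over MAP-sign on these graphs.

## 2 Spectral Embedding on Sparse Graphs

Let $G$ be a connected graph on $[n]$, with adjacency matrix $A$ and degree matrix $D$. Throughout, $M$ is one of the four matrices below. The last is the one used in [16].

| $M$ | $W$ | $q_d(z)$ |
|---|---|---|
| $A$ | $I$ | $z$ |
| $D-A$ | $I$ | $d-z$ |
| $I-D^{-1/2}AD^{-1/2}$ | $D$ | $(1-z)d$ |
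| $I-(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$ | $D+I$ | $(1-z)(d+1)-1$ |

Write $V_\lambda=\ker(M-\lambda)$ and $Q(z)=\operatorname{diag}(q_{\deg v}(z))-A$. The entries of $Q$ lie in $\mathbb Z[z]$, and $V_\lambda=W^{1/2}\ker Q(\lambda)$. The symbols $M_F$ and $Q_F$ denote principal submatrices, so the degrees in them are those of $G$.

**Canonizability.** We take the criterion of [16, Corollaries 1 and 2] as the definition.

**Definition 1.** An eigenspace is *canonizable* if every permutation matrix that preserves it fixes it pointwise. An eigenvalue is *good* if it is simple and its eigenspace is canonizable.

Thus a simple eigenvalue with eigenvector $u$ is good exactly when $-u$ is not a permutation of $u$. MAP-sign canonizes the eigenvector of every good eigenvalue [16, Theorems 3 and 4].

**Scaffolds and side chains.** Let $S$ be a connected graph on a nonempty set $R\subset[n]$. Choose uniformly a forest on $[n]$ in which each tree contains exactly one vertex of $R$. In the *scaffold model*, $G$ is the union of $S$ and this forest.

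**Assumption 1.** For a fixed $c\in(0,1)$,
$$|R|\le(1-c)n\qquad\text{and}\qquad\sum_{v\in R}e^{c\deg_S v}\le n/c .$$

For small $c$, the degree condition holds for all scaffolds of a given maximum degree. These include lattices in any fixed dimension, expanders, and graphs with large automorphism groups.

## 3 Canonizability of Sparse Spectra

We address three questions.

1. How much of the spectrum do random side chains make canonizable? (Section 3.1)
2. What is the canonizable fraction of a random planar graph? (Section 3.2)
3. How can local, discrete randomness control an arbitrary scaffold? (Section 3.3)

The proofs are in Appendix B.

### 3.1 The Scaffold Model

**Theorem 1.** *In the scaffold model, the following hold uniformly over all scaffolds satisfying Assumption 1.*

*(i) There is $\kappa_0=\kappa_0(c)>0$ such that, with probability $1-o(1)$, at least $\kappa_0n$ eigenvalues of $M$ are good.*

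*(ii) For every $\varepsilon>0$ there is a finite set $\Lambda=\Lambda(c,\varepsilon)$ with the following property. For large $n$, with probability at least $1-\varepsilon$, all but $\varepsilon n$ of the eigenvalues outside $\Lambda$, counted with multiplicity, are good.*

On the event in (ii), at most $|\Lambda|+\varepsilon n$ distinct eigenvalues fail to be good. This gives the following.

**Corollary 1.** *Under Assumption 1, the number of simple eigenvalues with an uncanonizable eigenvector is $o(n)$ in probability. So is the number of distinct repeated eigenvalues.*

### 3.2 Random Planar Graphs

Let $\mu_n$ be the empirical distribution of the eigenvalues of $M$.

**Theorem 2.** *Let $G$ be uniform among connected planar graphs on $[n]$. Then $\mu_n$ converges weakly in probability to a deterministic measure $\mu$. The mass of its continuous part,*
$$\kappa=1-\sum_\lambda\mu(\{\lambda\}),$$
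*satisfies $0<\kappa<1$. Each of the following, divided by $n$, converges to $\kappa$ in probability:*

- *the number of distinct eigenvalues;*
- *the number of simple eigenvalues;*
- *the number of good eigenvalues;*
- *the total dimension of the canonizable eigenspaces.*

**Remark.** The obstruction at each atom of $\mu$ is an automorphism of $G$. Hence no permutation-equivariant rule can select an ordered basis of such an eigenspace, even with access to the whole graph.

Bordenave, Sen and Virág asked about the regularity of spectral measures of planar graphs beyond lattice percolation [3, Question 1.11]. For the uniform infinite planar graph of [22], Theorem 2 shows that the expected spectral measure has a continuous part. It does not cover triangulations, which have no side chains.

### 3.3 Observing the Spectrum from One Vertex

A vertex $x$ *sees* $\lambda$ if some $u\in V_\lambda$ has $u_x\ne0$. For a vertex set $Z$, put
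$$f(Z)=\sum_\lambda\dim\bigl(V_\lambda|_Z\bigr)=\dim\operatorname{span}\{M^ke_x:x\in Z,\ k\ge0\}.$$
This function is monotone and submodular, and $f(\{x\})$ is the number of eigenvalues that $x$ sees. We will find one vertex that sees almost as much as a set of linear size.

**Combs.** A *tooth* is a rooted tree on four vertices, of one of two types. In type 1, the root has one child, which has two children. In type 2, the root has two children, one of which has a child.

A *comb of length $s$* is a path $x=v_0,v_1,\dots,v_{2s+1}$ in which each of $v_1,\dots,v_{2s}$ is joined to the root of its own tooth. It has $10s+2$ vertices. We call $x$ its *site* and the other vertices its *body*. The only edge leaving the comb joins $x$ to its *parent* $p(x)$. The teeth are *random* if they are independent, each of type 1 with probability $1/3$.

In Lemmas 1–3, everything other than the specified teeth is fixed.

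**Lemma 1.** *There are a finite set $E$ and a constant $\rho\in(0,1)$, depending only on the choice of matrix, with the following property. Let $x$ be the site of a comb of length $s$ with random teeth, and let $\lambda\notin E$. Then $\Pr(x\text{ sees }\lambda)\le\rho^s$. Moreover, no nonzero vector of $V_\lambda$ is supported in the body.*

**Lemma 2.** *In the same setting, suppose $n\ge20s+5$. The expected number of eigenvalues that $x$ sees and that are not good is at most $|E|+O(s^2\rho^sn)$.*

Call disjoint sets of sites $J,K$ *matched* if there are a bijection $\psi:J\to K$ and integers $r_x\ge0$ such that, for all $x\in J$ and $y\in K$,
$$\operatorname{dist}(p(x),p(y))\le r_x+r_y\iff y=\psi(x).$$

**Lemma 3.** *Let $J,K$ be matched sets of sites of disjoint combs. Suppose the combs of $J$ have length at least $s$ and random teeth. There is a number $h$, not depending on these teeth, such that $h\le f(K\cup J)$ always, and*
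$$\mathbb E\,[f(K\cup J)-f(K)]\le\rho^sh+|E||J|.$$

The random forest contains many combs.

**Lemma 4.** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there are $\delta,\theta\in(0,1)$ and a way to reveal part of $G$ such that, with probability $1-o(1)$, the conditional law is as follows.*

- *$G$ consists of a known connected graph $H\supseteq S$ and disjoint combs with sites $x_k,x'_k$, for $1\le k\le\delta n$.*
- *The lengths are known. The length $s$ at $x_k$ or $x'_k$ satisfies $s\le\log n$ and $\rho^s\le(k/n)^\theta$.*
- *The parents are independent and uniform on a known set $V^\circ$, where $R\subseteq V^\circ\subseteq V(H)$ and $|V^\circ|\ge(1-\varepsilon/2)n$.*
- *The teeth are random and independent of the parents.*

The last lemma connects linearly many sites to $x_1$ through matched pairs. This is the step that handles the unknown geometry of the scaffold. It uses the degree bound
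$$\sum_v e^{c\deg_Gv}\le C_0n.\tag{1}$$

**Lemma 5.** *Work under the conditional law of Lemma 4, and fix $C_0,\eta>0$. There are arbitrarily small $\tau>0$, not depending on $H$ or $n$, such that the following holds for $m=\lceil\tau n\rceil$ and large $n$. Outside an event of probability $\eta$, if (1) holds, there are matched pairs $(J_1,K_1),\dots,(J_N,K_N)$, chosen independently of the teeth, such that:*

*(a) $K_i\subseteq Z_{i-1}$, where $Z_0=\{x_1\}$ and $Z_i=Z_{i-1}\cup J_i$;*

*(b) $Z_N$ contains at least $(1-\eta)m$ of $x_1,\dots,x_m$;*

*(c) $\sum_i|J_i|\le2m$ and $\sum_i\rho^{s_i}\le\eta$, where $s_i$ is the least comb length in $J_i$.*

### 3.4 Summary

Lemmas 3 and 5 give $f(\{x_1\})\ge(1-\varepsilon)f(Z_N)$, and $f(Z_N)$ is linear in $n$. By Lemma 2, almost every eigenvalue seen by $x_1$ is good. A Galois argument shows that $Z_N$ misses little of the spectrum apart from eigenvalues of bounded algebraic degree. Most of those lie in a fixed finite set.

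## 4 Conclusion

Under Assumption 1, random side chains make a positive fraction of the spectrum canonizable, and sign obstructions have vanishing density. On random planar graphs, basis obstructions have positive density, and MAP-sign canonizes an asymptotically optimal number of eigenvectors.

We do not obtain a numerical value of $\kappa$. The theorems count eigenvectors in exact arithmetic, and give no guarantee for a prescribed set of low frequencies. The model also ignores atom types and valence bounds.

# Appendix

## A Related work

**Canonization.** The notion of canonizability and the use of odd power sums to detect it come from [16]. Hordan, Dym and Seppelt [9] study canonization of graphs with simple spectrum. Simple spectrum is known for Erdős–Rényi graphs of large degree [23, 15, 5], and fails for random planar graphs.

**Sparse spectra.** Atoms of limiting spectral measures of trees are studied in [2, 20]. The closest work on continuous parts is [3]. Its path matching technique, which builds on work of Kim and Shader, shows that a minor is nonzero through a unique shortest matching. We use this idea in Lemma 3. Knowles and Polzer [11] study the density of states of graphs with randomly attached subgraphs. For random potentials with a density, cyclicity of a single vertex is a known route to simplicity [21, 10]. Our argument is a discrete, approximate counterpart.

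**Techniques.** Choosing an absolute value to obtain a uniform spectral gap follows Tits and Breuillard [4]. The determinant count in Lemma 3 is the bound on transmission zeros from control theory [19]. Lemma 5 uses the duality between cycle covers and disjoint balls [7], and a sampling argument in the style of [12]. Forcing random coordinates to vanish, as in Section B.6, resembles the pinning method of [6].

## B Proofs

### B.1 Proof of Lemma 1

**The exceptional set.** Restrict $Q(z)$ to a tooth of type $i$, and let $g_i(z)$ be the diagonal entry of its inverse at the root. Put $a=q_2-1/q_1$ and $b=q_3-2/q_1$. Elimination from the leaves gives
$$\frac1{g_1}=q_2-\frac1b,\qquad \frac1{g_2}=q_3-\frac1{q_1}-\frac1a,\qquad \frac1{g_1}-\frac1{g_2}=(a-b)\Bigl(1-\frac1{ab}\Bigr).$$
The function $a-b$ has a pole, and $ab\to\infty$ as $z\to\infty$. Hence $g_1\ne g_2$. Let $E$ consist of the zeros of $g_1-g_2$ and of the two tooth determinants.

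Fix $\lambda\notin E$. Eigenvalues are algebraic, so we may assume that $\mathbb F=\mathbb Q(\lambda)$ is a number field. Evaluate all functions of $z$ at $\lambda$.

**A random product.** Let $\phi\in\ker Q(\lambda)$ and $\phi_i=\phi(v_i)$. The values on the tooth at $v_i$ are fixed multiples of $\phi_i$, and
$$\phi_{i-1}+\phi_{i+1}=c_i\phi_i\quad(1\le i\le2s),\qquad\phi_{2s}=q_1\phi_{2s+1}.\tag{2}$$
Here $c_i$ is $q_3-g_1$ or $q_3-g_2$, according to the tooth. If $\phi$ vanishes outside the body, the equation at $x$ gives $\phi_1=0$, and (2) gives $\phi=0$. This proves the second assertion.

Let $F$ be the complement of the body. Take solutions $\phi,\phi'$ for any two choices of teeth. The matrix $Q_F$ is symmetric and is the same for both, so $\phi_0\phi'_1=\phi'_0\phi_1$. Therefore all solutions with $\phi_0\ne0$ have the same ratio $t_*=\phi_0/\phi_1$ on the projective line. With $h_c(t)=c-1/t$, the event that $x$ sees $\lambda$ implies
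$$h_{c_1}\circ\dots\circ h_{c_{2s}}(q_1)=t_*.$$
Möbius maps act unitarily on $\ell^2(\mathbb P^1(\mathbb F))$. Let $P=\frac13h_{q_3-g_1}+\frac23h_{q_3-g_2}$ as an operator on this space. The probability of the displayed event is a matrix entry of $P^{2s}$. It suffices to bound $\|P^2\|$ by an absolute constant less than 1.

**A uniform gap.** Put $\gamma=g_1-g_2\neq0$. Define maps $U,V$ by $U(t)=t+\gamma$ and $1/V(t)=1/t-\gamma$. Since $h_{c+\gamma}=Uh_c=h_cV$,
$$\|P\xi\|^2=\|\xi\|^2-\tfrac29\|V\xi-\xi\|^2,\qquad\|P^*\xi\|^2=\|\xi\|^2-\tfrac29\|U\xi-\xi\|^2.\tag{3}$$

If $2\gamma$ is an algebraic integer, choose an archimedean absolute value on $\mathbb F$ with $|2\gamma|\ge1$, and put $k=5$. Otherwise choose a non-archimedean one with $|2\gamma|>1$, and put $k=1$. In both cases, the set $X=\{|t|\le1\}$ and its images under $U^k$ and $U^{2k}$ are pairwise disjoint. The same holds for $X'=\{|1/t|\le1\}$ and $V$.

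A unit vector $\xi$ has squared norm at least $1/2$ on $X$ or on $X'$. On one of the two corresponding images, its squared norm is at most $1/4$. As $1/\sqrt2-1/2>1/5$ and $2k\le10$, the triangle inequality gives
$$\max(\|U\xi-\xi\|,\|V\xi-\xi\|)\ge\|\xi\|/50.\tag{4}$$

Suppose $\|\zeta\|=1$ and $\|P^2\zeta\|>\rho$, and put $\xi=P\zeta$. Then $\rho<\|\xi\|\le1$. Thus $\|P\xi\|>\rho\|\xi\|$, and $\|P^*\xi\|\ge\langle P^*\xi,\zeta\rangle=\|\xi\|^2>\rho\|\xi\|$. For $\rho^2=1-\frac29\cdot50^{-2}$, this contradicts (3) and (4). ∎

### B.2 Proof of Lemma 2

Let $O$ be the complement of the comb, and put $y(z)=\operatorname{adj}(z-M_O)e_{p(x)}$. The graph on $O$ is connected, and the entries of $M$ on edges have a common sign. Hence the coordinates of $y(z)$ are nonzero and of one sign when $z$ is large and positive (for $A$), or large and negative (for the Laplacians).

Let $k=10s+3$, and let $\mathsf s$ be the Schur function of the partition $(k,k-1,\dots,1)$. We use three standard facts [17, Chapter I].

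- It is a polynomial in the odd power sums. This follows from the Murnaghan–Nakayama rule, since all its hook lengths are odd.
- It vanishes in fewer than $k$ variables.
- It is homogeneous, and positive at $k$ or more positive variables.

Since $|O|\ge k$, the polynomial $\mathsf s(y(z))$ is nonzero. Its degree is at most $k^2n$. Let $\Xi$ consist of its roots and the eigenvalues of $M_O$. This set has size $O(s^2n)$ and does not depend on the teeth.

Suppose $x$ sees $\lambda\notin\Xi\cup E$. For $u\in V_\lambda$, the restriction $u|_O$ is a fixed nonzero multiple of $u_xy(\lambda)$. If $u_x=0$, then $u$ is supported in the body, so $u=0$ by Lemma 1. Thus $\lambda$ is simple.

If its eigenvector $u$ were a permutation of $-u$, then $u|_O$ and $-u|_{\rm comb}$ would have the same odd power sums. The comb has $k-1$ vertices, so
$$\mathsf s(u|_O)=\mathsf s(-u|_{\rm comb})=0.$$
This contradicts $\lambda\notin\Xi$, so $\lambda$ is good. Finally, apply Lemma 1 to each element of $\Xi\setminus E$. ∎

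### B.3 Proof of Lemma 3

Let $F$ be the complement of the bodies of $J$. Put
$$\mathcal H=\operatorname{span}\{M_F^ke_x:x\in K\cup J,\ k\ge0\},\qquad h=\dim\mathcal H.$$
Neither depends on the teeth of $J$. Restrict to $F$ the corresponding span for $M$. The result contains each $e_x$, $x\in K\cup J$. It is $M_F$-invariant, because edges leave $F$ only at $J$. So it contains $\mathcal H$, and $h\le f(K\cup J)$.

**A nonzero minor.** For $x\in J$ and $y\in K$, the expansion of $(z-M_F)^{-1}_{yx}$ at infinity begins with a nonzero multiple of $z^{-\operatorname{dist}(p(x),p(y))-3}$, since all shortest paths contribute with the same sign. The quantity $\operatorname{dist}(p(x),p(y))-r_x-r_y$ is at most zero for $y=\psi(x)$ and positive otherwise. Thus $\psi$ is the unique bijection of least total distance, and
$$\det\bigl[(z-M_F)^{-1}\bigr]_{K,J}\not\equiv0.\tag{5}$$

**Counting zeros.** Let $\mathcal H_K$ and $\mathcal H_J$ be the subspaces of $\mathcal H$ vanishing on $K$ and on $J$. Both have dimension $h-|J|$. Define $T(z):\mathcal H_K\to\mathcal H_J$ by applying $M_F-z$ and then setting the coordinates in $J$ to zero. By (5), $T(z)$ is injective for all but finitely many $z$. Its determinant is therefore a nonzero polynomial of degree at most $h$, and
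$$\sum_\lambda\dim\ker T(\lambda)\le h.\tag{6}$$
For each $\lambda$, choose $J_\lambda\subseteq J$ of size at most $\dim\ker T(\lambda)$ such that the vectors of $(\ker T(\lambda))|_J$ are determined by their coordinates in $J_\lambda$. This choice does not depend on the teeth.

**The loss.** We have $f(K\cup J)-f(K)=\sum_\lambda\ell_\lambda$, where
$$\ell_\lambda=\dim\{u|_J:u\in V_\lambda,\ u|_K=0\}.$$
For such a vector $u$, the orthogonal projection of $u|_F$ onto $\mathcal H$ has the same values on $K\cup J$ and lies in $\ker T(\lambda)$. Hence $\ell_\lambda$ is at most the number of sites of $J_\lambda$ that see $\lambda$. For $\lambda\notin E$, Lemma 1 gives $\mathbb E\ell_\lambda\le\rho^s|J_\lambda|$. For $\lambda\in E$, use $\ell_\lambda\le|J|$. Summing and applying (6) finishes the proof. ∎

### B.4 Proof of Lemma 4

Give each vertex outside $R$ an independent uniform parent in $[n]$. By Cayley's formula, the result is a forest rooted at $R$ with probability $|R|/n\ge1/n$. Conditioning on this event gives the scaffold model. We first work without the conditioning.

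Choose $s_0$ with $\sum_{s\ge s_0}2^{-s}(10s+2)\le\min(\varepsilon,c)/2$. Let $C_1=C_1(c)$ be large. For $s_0\le s\le\log n/(10C_1)$, fix disjoint sets of $\lfloor2^{-s}n\rfloor$ vertices outside $R$, called *$s$-markers*. At least $cn/2$ vertices outside $R$ are unmarked.

Expose the parents of these unmarked vertices. The *tree* of a marker consists of the marker and the unmarked vertices whose parent chain reaches it before any other marker. An $s$-marker is a *candidate* if its tree is a comb of length $s$ with that marker as site. Put $b=10s+2$. The comb with all teeth of type 2 has no nontrivial rooted automorphism. Counting its labellings shows that an $s$-marker is a candidate with probability at least $(c/4)^be^{-2b}$.

Let $V^\circ$ be the complement of the candidates' trees. Then $R\subseteq V^\circ$ and $|V^\circ|\ge(1-\varepsilon/2)n$. Expose the parents of the markers. *Retain* a candidate if its parent lies in $V^\circ$ and no marker has its parent in the candidate's tree. This has conditional probability at least $e^{-2b}/2$.

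Changing one parent changes the number of candidates by at most 2 in the first exposure. It changes the number retained by at most 3 in the second. Apply the bounded differences inequality to each exposure, noting that $ne^{-C_1s}\ge n^{0.9}$. With probability $1-O(e^{-n^{0.7}})$, at least $ne^{-C_1s}$ combs of length $s$ are retained, for every $s$ in the range. The failure probability is still $o(1)$ after conditioning on a forest.

Now reveal the retained set, the paths of its combs, the vertex set of each tooth, and all parents outside these combs. Moving a retained site's parent within $V^\circ$ changes neither this information nor acyclicity. The same is true of replacing a tooth by another on the same four vertices. There are 12 labelled teeth of type 1 and 24 of type 2. The parents and teeth therefore have the stated law.

List the retained sites by nonincreasing length as $x_1,x'_1,x_2,x'_2,\dots$. For small $\delta$ and $k\le\delta n$, the value $s=\lfloor\log(n/k)/(10C_1)\rfloor$ lies in the range and satisfies $ne^{-C_1s}\ge2k$. So the lengths at $x_k,x'_k$ are at least $\log(n/k)/(20C_1)$, which gives $\theta$. Reveal all remaining combs and include them in $H$. ∎

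### B.5 Proof of Lemma 5

Put $\beta=6/\theta$, $\alpha=(\beta+11)/\theta$ and $\tau=j_0^{-\alpha}$, with $j_0$ a large integer. For $j\ge j_0$, let
$$k_j=\lceil nj^{-\alpha}\rceil,\qquad I_j=\{x_1,\dots,x_{k_j}\}.$$
There is one *stage* for each $j$ with $k_j\ge2$. The *relays* of stage $j$ are the sites $x'_k$ with $k\le\lceil nj^{-\beta}\rceil$.

Generate the parents of $x_1,\dots,x_m$ by drawing $m$ independent positions and assigning the sites to them by a uniform permutation. Identify each site with the index of its position. Given all positions, all relay parents, and the sets $I_{j_0},\dots,I_j$, the set $I_{j+1}$ is then a uniform $k_{j+1}$-subset of $I_j$. The choices in Steps 1–3 use only this given information.

**Step 1. Balls with small overlap.** Write $d(x,y)=\operatorname{dist}(p(x),p(y))$. Choose a permutation $\sigma$ of $I_j$ without fixed points that minimizes $\sum_xd(x,\sigma x)$. Duality for the assignment problem gives real numbers $b_x,b'_x$ with $b_x+b'_y\le d(x,y)$ for $x\neq y$, whose total equals this minimum. For $w=(b+b')/2$, it follows that
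$$w_x+w_y\le d(x,y)\quad(x\ne y),\qquad w_x+w_{\sigma x}=d(x,\sigma x).$$
Let $B_x$ be the closed ball in $H$ about $p(x)$ of radius $r_x=\max(0,\lceil w_x\rceil)$. Then $B_x$ meets $B_{\sigma x}$. We make these choices without using the relays.

Each vertex $v$ lies in at most $\deg_Gv$ balls. Indeed, if $v=p(x)$, assign to $x$ the edge $vx$. If $v\in B_x$ and $v\ne p(x)$, assign to $x$ the first edge of a shortest path from $v$ to $p(x)$. The other end of that edge is at distance less than $w_x$ from $p(x)$. A given vertex has this property for at most one $x$, so the assignment is injective.

Call $x$ *heavy* if $B_x\cup B_{\sigma x}$ contains a vertex lying in more than $j^2$ balls. Under (1), the number of heavy sites is at most
$$2\sum_{v:\,\deg_Gv>j^2}\deg_Gv=O(ne^{-cj^2/2}).\tag{7}$$

**Step 2. Large contact sets contain relays.** For $Y\subseteq I_j$, let $\Gamma(Y)$ be the set of vertices of $R$ lying in $B_x\cap B_y$ for some distinct $x\in Y$ and $y\in\sigma Y$. With probability at least $1-e^{-j^2}$, the following holds:

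> $(*)$ If $|Y|\ge k_je^{-j^2}/2$ and $|\Gamma(Y)|\ge4j^{\beta+2}|Y|$, then some relay has its parent in $\Gamma(Y)$.

For a fixed $Y$ of size $t$, the failure probability is at most $e^{-4j^2t}$, because $R\subseteq V^\circ$. There are at most $(ek_j/t)^t\le e^{(j^2+2)t}$ such sets. Summing over $t$ proves the claim. For large $j_0$, property $(*)$ holds at every stage with probability at least $1-\eta/2$. At a stage where it fails, skip Step 3.

**Step 3. Assigning successors.** Let $Y$ be a set of at least $k_je^{-j^2}$ sites of $I_j$, none heavy. We find a large subset of $Y$, called a *class*, and give its members distinct *successors* in $I_j$.

Consider the pairs of distinct sites $(x,y)\in Y\times\sigma Y$ for which some relay has its parent in $B_x\cap B_y$. Take a maximal family $\mathcal M$ of them with distinct first entries and distinct second entries.

*Case 1: $|\mathcal M|\ge|Y|/4$.* Choose such a relay for each pair. Join two pairs if the relay parent of one lies in a ball of the other. A relay parent lies in at most $j^2$ balls, so this graph has average degree at most $4j^2$. By Turán's theorem, it has an independent set of size at least $|Y|/(20j^2)$. The first entries form a *relayed class*, and the second entries are their successors.

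*Case 2: $|\mathcal M|<|Y|/4$.* Let $Y'$ consist of those $x\in Y$ for which $x$ is not a first entry and $\sigma x$ is not a second entry. Then $|Y'|\ge|Y|/2$. By maximality and $(*)$, we have $|\Gamma(Y')|<4j^{\beta+2}|Y'|$.

We count the pairs of distinct sites $(x,y)\in Y'\times\sigma Y'$ whose balls meet. At most $j^4|\Gamma(Y')|$ pairs meet in $R$. For any other pair, take $v\in B_x\cap B_y$ nearest to $R$. Its parent in the forest lies outside one of the two balls, say $B_x$. Then $v$ is the ancestor of $p(x)$ at distance $r_x$, so it is determined by $x$. Hence there are at most $2j^2|Y'|$ such pairs, and at most $5j^{\beta+6}|Y'|$ pairs in all.

Join distinct $x,\tilde x\in Y'$ if $x\ne\sigma\tilde x$ and $B_x$ meets $B_{\sigma\tilde x}$. Turán's theorem gives an independent set of size at least $|Y|/(22j^{\beta+6})$. This is a *direct class*, with successor map $\sigma$.

Start with all sites that are not heavy, and remove classes until fewer than $k_je^{-j^2}$ remain. By the size bounds, there are at most $21j^4$ relayed classes and at most $23j^{\beta+8}$ direct classes. For large $j_0$, the total is at most $j^{\beta+9}$.

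**Step 4. Most sites reach $x_1$.** Put a token on each site of $I_{j_0}$. At stage $j$, a token at $x$ stays if $x\in I_{j+1}$. Otherwise it moves to the successor of $x$, provided that successor exists and lies in $I_{j+1}$. In the remaining cases it is lost.

Let $r=k_j-k_{j+1}$. Since $k_{j+1}\ge(1-\alpha/j)(k_j-1)$, we have $r-1\le\alpha(k_j-1)/j$. Two specified sites therefore both leave with conditional probability
$$\frac{r(r-1)}{k_j(k_j-1)}\le\frac{2\alpha^2}{j^2}.$$
The expected number of tokens lost in this way is $O(m/j_0)$. For large $j_0$, this loss is at most $\eta m/2$ with probability at least $1-\eta/2$.

At stage $i$, a site is the successor of at most $i^{\beta+9}$ sites. At stage $j$, it therefore holds at most $e^{O(j\log j)}$ tokens. By (7) and Step 3, the number of tokens lost for lack of a successor is at most
$$\sum_{j\ge j_0}e^{O(j\log j)}\,O(ne^{-cj^2/2})\le\eta m/2$$
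for large $j_0$. Let $I^*$ be the set of sites whose tokens reach $x_1$. Then $|I^*|\ge(1-\eta)m$.

**Step 5. The matched pairs.** Go through the stages in decreasing order. For each class of stage $j$, let $J$ be its intersection with $I^*\setminus I_{j+1}$, and let $K$ be the set of successors of $J$. Ignore the class if $J$ is empty. We have $K\subseteq I^*\cap I_{j+1}$, so $K$ is disjoint from $J$ and has already been added.

For a direct class, $(J,K)$ is matched with the radii $r_x$, and we append this pair. For a relayed class, let $J'$ be the corresponding relays, which are distinct, and give them radius zero. Both $(J',K)$ and $(J,J')$ are matched, and we append them in this order.

This gives (a), (b) and $\sum_i|J_i|\le2m$. By the length bound in Lemma 4,
$$\sum_i\rho^{s_i}\le\sum_{j\ge j_0}\Bigl(j^{\beta+9}(2j^{-\alpha})^\theta+21j^4(2j^{-\beta})^\theta\Bigr)=O(1/j_0).$$
This is at most $\eta$ for large $j_0$. ∎

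### B.6 Proof of Theorem 1

Fix $\varepsilon\le1/100$. By the Prüfer code for rooted forests, the number of children of a vertex is stochastically dominated by $1+\operatorname{Bin}(n,1/n)$. Assumption 1 and Markov's inequality give $C_0$ such that (1) holds with probability at least $1-\varepsilon$.

Condition as in Lemma 4. We may assume that $H$ satisfies (1). Choose $\eta\le\varepsilon^2$ so small that an $m$-set has at most $e^{\varepsilon m/64}$ subsets of size at least $(1-2\eta)m$. Choose an integer $L\ge\max(1,4|E|/\varepsilon^2)$. Apply Lemma 5 with $\tau$ small, and put $Z=Z_N$.

**Step 1. $f(Z)$ is linear.** Specifying a vertex of largest degree and its position shows that $H$ has at most $(t+1)\sum_v(\deg_Hv)^t$ walks of length $t$. So $O(n)$ pairs of its vertices are within distance $2L$. The expected number of pairs among $x_1,\dots,x_m$ within distance $2L$ is therefore $O(\tau m)$. For small $\tau$, with probability at least $1-\varepsilon$, at most $m/4$ sites belong to such a pair.

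Then $Z$ contains $m/2$ sites at mutual distances greater than $2L$. For these sites, the vectors $M^ke_x$ with $0\le k<L$ are independent. Indeed, different sites give disjoint supports, and $M^ke_x$ is the first of its sequence to be nonzero at distance $k$ from $x$. Thus, for every choice of teeth,
$$f(Z)\ge Lm/2.\tag{8}$$

**Step 2. One site sees almost as much.** By submodularity and Lemma 5(a),
$$f(Z)-f(\{x_1\})\le\sum_i\bigl[f(K_i\cup J_i)-f(K_i)\bigr].$$
For the $i$th term, condition on everything except the teeth of $J_i$, and take $h$ from Lemma 3. We always have $f(Z)\ge\max(h,Lm/2)$. Averaging over the teeth therefore gives
$$\mathbb E\Bigl[1-\frac{f(\{x_1\})}{f(Z)}\Bigr]\le\sum_i\Bigl(\rho^{s_i}+\frac{2|E||J_i|}{Lm}\Bigr)\le2\varepsilon^2.$$
Outside a further event of probability $2\varepsilon$,
$$f(\{x_1\})\ge(1-\varepsilon)f(Z).\tag{9}$$

The comb at $x_1$ has $s\le\log n$ and $\rho^s\le n^{-\theta}$. By Lemma 2, with probability $1-o(1)$, all but $o(n)$ of the eigenvalues seen by $x_1$ are good. The failure probabilities so far sum to at most $6\varepsilon$.

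Taking $\varepsilon=1/100$ in (8) and (9) gives $\kappa_1(c)>0$ such that, for large $n$,
$$\Pr(\text{at least }\kappa_1n\text{ eigenvalues are good})\ge1/2.\tag{10}$$

**Step 3. Eigenvalues of high degree.** Let $d_0=\lceil1/(\eta\tau)\rceil$, so that $n/d_0\le\eta m$. Call an eigenvalue *high* if its algebraic degree exceeds $d_0$. We show that, outside a further event of probability $o(1)$,
$$\sum_{\lambda\text{ high}}\dim\{u\in V_\lambda:u|_Z=0\}\le\varepsilon n.\tag{11}$$

Fix $Y\subseteq\{x_1,\dots,x_m\}$ with $|Y|\ge(1-2\eta)m$. Condition on the graph obtained by deleting the combs of $Y$. Let $Q^Y$ be its matrix $Q$, formed with its own degrees. Expose the parents of $Y$ one at a time, and follow the spaces
$$X_\lambda=\{\phi\in\ker Q^Y(\lambda):\phi\text{ vanishes at the exposed parents}\},\qquad\lambda\text{ high}.$$
Their sum is direct. While its dimension exceeds $\varepsilon n$, their supports cover more than $\varepsilon n$ vertices. The next parent then hits one of these supports with probability at least $\varepsilon/2$.

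The space $X_\lambda$ is defined by linear equations over $\mathbb Q(\lambda)$, so conjugate eigenvalues give the same support. Each hit therefore lowers the total dimension by more than $d_0$, and there are at most $n/d_0$ hits. The final dimension exceeds $\varepsilon n$ with probability at most
$$\Pr\bigl(\operatorname{Bin}(|Y|,\varepsilon/2)\le\eta m\bigr)\le e^{-\varepsilon m/32}.$$
By the choice of $\eta$, with probability $1-o(1)$ the final dimension is at most $\varepsilon n$ for every such $Y$.

Now take $Y$ to be the sites of $Z\cap\{x_1,\dots,x_m\}$ whose combs have at most $d_0$ vertices. At most $n/d_0$ combs are larger, so $|Y|\ge(1-2\eta)m$. Suppose $\lambda$ is high and $\phi\in\ker Q(\lambda)$ vanishes on $Y$. On each body of $Y$, the determinant of $Q(z)$ is a nonzero integer polynomial of degree at most $d_0$. So $\phi$ vanishes on that body. The equation at the site then shows that $\phi$ vanishes at its parent. Hence $\phi$ lies in the final space $X_\lambda$, which proves (11).

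By (9) and (11), the total multiplicity of the high eigenvalues exceeds the number of them seen by $x_1$ by at most $2\varepsilon n$. So all but $3\varepsilon n$ high eigenvalues, counted with multiplicity, are good.

**Step 4. Eigenvalues of low degree.** For $|z|=1$, row $v$ of $Q(z)$ has $\ell^1$ norm at most $6\deg v$. Under (1), the Mahler measure of $\det Q(z)$ is thus at most $e^{Cn}$, with $C=C(c,\varepsilon)$. Mahler measure is multiplicative, and is at least 1 on nonzero integer polynomials. Hence at most $\varepsilon n/d_0$ irreducible factors, counted with multiplicity, have measure above $e^{Cd_0/\varepsilon}$.

Let $\Lambda$ be the set of roots of nonzero integer polynomials of degree at most $d_0$ and measure at most $e^{Cd_0/\varepsilon}$. These polynomials have bounded coefficients, so $\Lambda$ is finite. At most $\varepsilon n$ eigenvalues of degree at most $d_0$ lie outside $\Lambda$. Together with Step 3, this proves (ii) after rescaling $\varepsilon$.

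**Step 5. High probability.** Take $\varepsilon<\kappa_1/4$ and $\Lambda$ from (ii), and let $X=\sum_{\lambda\in\Lambda}\dim\ker Q(\lambda)$. This is also defined for the multigraphs given by independent parents in Section B.4. Changing one parent changes $Q(\lambda)$ by a matrix of rank at most 3. By bounded differences, $X$ lies within $n^{2/3}$ of a deterministic number with probability $1-o(1)$, even after conditioning on a forest.

By (10), $X\le(1-\kappa_1)n+|\Lambda|$ with probability at least $1/2$. Hence $X\le(1-\kappa_1)n+o(n)$ with probability $1-o(1)$. Part (ii) now gives $\kappa_1n/2$ good eigenvalues with probability at least $1-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrarily small, (i) follows. ∎

### B.7 Proof of Theorem 2

We use four known results.

1. The number of connected planar graphs on $[n]$ is $a_n=\Theta(n^{-7/2}\gamma^nn!)$, for a constant $\gamma>1$ [8].
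2. For each fixed rooted connected planar graph, with probability $1-o(1)$, $G$ has linearly many induced copies joined to the rest by a single edge at the root [18]. The result passes to connected graphs because a uniform planar graph is connected with probability bounded away from zero.
3. For each $r$, the empirical distribution of the radius-$r$ neighbourhoods in $G$ converges in probability to a deterministic law [22, Theorem 1.1].
4. Deleting at most $\varepsilon n$ suitable vertices of a planar graph leaves components of size bounded in terms of $\varepsilon$ [14].

**Reduction to the scaffold model.** Fix an embedding of each planar graph. Given a vertex $v$ and $t\ge2$ edges at $v$, cut the cyclic order at $v$ into $t$ arcs starting at these edges. Transfer each arc to a new vertex adjacent to $v$. Label the new vertices in any of $(n+t)!/n!$ ways, keeping the order of the old labels.

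The result is connected and planar. Together with $v$, it determines the original graph and all the choices. Therefore
$$\mathbb E\sum_v\binom{\deg v}{t}\le\frac{(n+t)\,a_{n+t}\,n!}{a_n\,(n+t)!}=O(n\gamma^t),$$
uniformly in $2\le t\le n$. The terms $t=0,1$ are $O(n)$. Summing with weights $(2\gamma)^{-t}$ gives $\mathbb E\sum_v(1+1/(2\gamma))^{\deg v}=O(n)$.

Let $S$ be the 2-core of $G$. By fact 2, with probability $1-o(1)$ it is nonempty and omits linearly many vertices. Given a nonempty $S$, the remaining edges form a uniform forest rooted at its vertices. So for each $\varepsilon$ there is $c$ such that, with probability at least $1-\varepsilon$, the conditional law of $G$ is a scaffold model satisfying Assumption 1.

**The limit and its atoms.** Consider the principal submatrix of $M$ on the vertices of degree at most $d$. Its norm is bounded in terms of $d$. Its normalized moments are averages of bounded local functions, so they converge by fact 3. At most $6n/d$ vertices were deleted. Interlacing, followed by $d\to\infty$, gives $\mu_n\to\mu$.

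Delete a further $\varepsilon n$ vertices as in fact 4. The resulting principal submatrix has its spectrum in a finite set that depends only on $d$ and $\varepsilon$. For fixed $\lambda$, interlacing shows that a sufficiently small punctured interval about $\lambda$ has $\mu_n$-mass at most $2(\varepsilon+6/d)$, for every $n$. With weak convergence, this gives
$$\mu_n(\{\lambda\})\to\mu(\{\lambda\})\quad\text{in probability}.\tag{12}$$

**Lower bound.** Every finite set $\Lambda$ has $\mu(\Lambda)\le1-\kappa$. Theorem 1(ii) and (12) therefore give at least $(\kappa-o(1))n$ good eigenvalues, in probability. The other three quantities are at least as large.

**Upper bound.** Let $\lambda$ be an atom of $\mu$. By (12), it is a repeated eigenvalue of some connected planar graph $F$. Hence $F$ has a nonzero solution of $Q(\lambda)\phi=0$ that vanishes at some vertex $v$. Take two copies of $F$ and join both copies of $v$ to a new root. By fact 2, this rooted graph hangs from $G$ with probability $1-o(1)$.

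Since $\phi(v)=0$, extending $\phi$ by zero from one copy gives a solution on $G$. Exchanging the copies is an automorphism, so it preserves $V_\lambda$. It also moves this vector. Thus $V_\lambda$ is not canonizable.

Choose finitely many atoms of total mass at least $1-\kappa-\varepsilon$. By (12), with probability $1-o(1)$, both the number of distinct eigenvalues and the total canonizable dimension are at most $(\kappa+2\varepsilon)n$. This proves all four limits.

**Nondegeneracy.** By Theorem 1(i), the good fraction exceeds a positive constant with probability bounded away from zero. Hence $\kappa>0$. By fact 2, $G$ has linearly many disjoint pairs of leaves with a common neighbour. Each pair gives an eigenvector whose eigenvalue is the zero of $q_1$. That eigenvalue is an atom of $\mu$, so $\kappa<1$. ∎
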